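# Which Gradient Information Matters? Nearest Neighbours Suffice for Back-propagation through Any Lipschitz Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization by back-propagating through a model requires the model's Jacobian. Li et al. (2022) learn it from finite differences between nearest neighbours in the replay buffer. However, replay data can lie on a thin set, where the Jacobian is not identifiable or does not exist. We ask whether the directions that neighbours reveal include those that back-propagation needs. We prove that they do, for every Lipschitz environment with a Gaussian policy. The two are linked by the decomposability bundle of the replay distribution. Back-propagation never leaves this bundle, and one explicitly sized gradient step on the nearest-neighbour loss recovers the derivative along it. This gives a Stone-type universal consistency theorem for derivatives, with no assumption on the input distribution. For $N$ noisy samples and $n$ neighbours, it holds when $N^{2/3}\ll n\ll N$, and the exponent $2/3$ is sharp for this estimator. In contrast, minimizing the same loss is not universally consistent under any ridge schedule.

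## 1 Introduction

A differentiable environment model lets us calculate policy gradients by the chain rule (Heess et al., 2015; Clavera et al., 2020). Li et al. (2022) bound the resulting bias by the prediction error and the Jacobian error, both taken uniformly over states and actions. Their algorithm, DDPPO, rolls out a prediction model and back-propagates through a separate gradient model. The gradient model is fitted to finite differences between neighbouring transitions.

Their analysis does not connect this loss to the Jacobian error in their bound, and in general it cannot. If a state coordinate vanishes on all trajectories, the data say nothing about the corresponding column of the Jacobian. If a contact places the state on a kink with positive probability, there is no Jacobian to learn there. The replay distribution can also mix pieces of different dimensions, or be fractal.

This raises a question: **do nearest neighbours nevertheless supply all the derivatives that the policy gradient uses?** Neighbours are selected by distance alone, whereas the directions used in back-propagation depend on the whole history of a trajectory.

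Our contributions are the following.

1. We show that back-propagation only uses derivatives along a field of subspaces determined by the replay distribution (Theorem 1).
2. We prove that one gradient step on the nearest-neighbour loss estimates these derivatives consistently, for every distribution and every Lipschitz model (Theorem 2). The two-model policy gradient then converges in mean square (Theorem 3).
3. We show that minimizing the loss can fail (Theorem 4). However, a vanishing normalized loss on held-out data certifies a gradient model, even with a single neighbour (Theorem 5).

## 2 Preliminaries

**Environment and policy:** Write $x_t=(s_t,a_t)\in\mathbb R^d$. For $0\le t<H$,

$$a_t=\pi_\phi(s_t)+\sigma\xi_t,\qquad (s_{t+1},r_t)=M(x_t)+\eta_t .$$

Here $\sigma>0$, the $\xi_t$ are standard Gaussian, and the $\eta_t$ are identically distributed with mean zero and finite variance. These variables and $s_0$ are independent. The laws of $s_0$ and $\eta_t$ may be singular, and $\eta_t=0$ is the *noiseless* case. The return $G=\sum_{t<H}\gamma^tr_t$ is assumed integrable, and $J(\phi)=\mathbb EG$.

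**Back-propagation:** Given states $s_t$ and matrices $A_t$, back-propagation computes $\sum_t\gamma^t\dot r_t$, where $\dot s_0=0$ and

$$\dot a_t=\partial_\phi\pi_\phi(s_t)+\partial_s\pi_\phi(s_t)\dot s_t,\qquad (\dot s_{t+1},\dot r_t)=A_t(\dot s_t,\dot a_t). \tag{1}$$

**Gradient loss:** The buffer contains $N$ independent pairs $(X_i,Y_i)$. Each $X_i$ has law $\mu$, and $Y_i$ is $M(X_i)$ plus an independent copy of $\eta_0$. Order the pairs by distance from a query $z$, breaking ties at random. Up to a constant factor, Equation 9 of Li et al. is

$$\mathcal L(A)=\frac1n\sum_{i=1}^n\big\|A(X_{(i)}-x^\circ)-(Y_{(i)}-y^\circ)\big\|^2 \tag{2}$$

with the anchor $(x^\circ,y^\circ)=(z,M(z))$. When $M(z)$ is unknown, we take the centroid of the $n$ pairs as the anchor. Our results hold for both anchors unless we specify one. Put $R=\|X_{(n+1)}-z\|$.

**Decomposability bundle:** Consider all measurable families of rectifiable curves whose averaged length measure is absolutely continuous with respect to $\mu$. Alberti and Marchese (2016) define $V(x)$ as the smallest measurable field of subspaces containing almost all tangents of every such family. It is $\mathbb R^d$ if $\mu$ has a density, and the tangent space if $\mu$ has a density on a manifold. We use three known facts.

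- **(F1)** Let $c$ be a random curve on an interval, with bounded Lipschitz constant, and let $u$ be independent and uniform on that interval. If the law of $c(u)$ is absolutely continuous with respect to $\mu$, then $c'(u)\in V(c(u))$ almost surely. This is the definition combined with the area formula.
- **(F2)** For every Lipschitz $M$ and $\mu$-almost every $x$, the restriction of $M$ to $x+V(x)$ is differentiable at $x$. We write $D_VM(x)$ for the derivative. Conversely, some Lipschitz function has, at almost every $x$, no derivative in any direction outside $V(x)$ (their Theorem 1.1).
- **(F3)** For every bounded Borel field $\tau(x)\in V(x)$, there is a finite vector measure $T$ with $\operatorname{div}T=0$ such that $T-\tau\mu$ is singular with respect to $\mu$ (their Section 6). For Lipschitz $M$, the measure $\operatorname{div}(MT)-(D_VM\,\tau)\mu$ is also singular, by the product rule in their Section 5. Like every normal 1-current, $T$ gives no mass to $\mathcal H^1$-null sets (Federer, 1969, §4.1).

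**Notations:** $B(x,h)$ is an open ball, and $C_d$ denotes constants depending only on $d$. We call random matrices $A_N$ *consistent at $X$* if, on the event $V(X)\ne\{0\}$,

$$\|A_N\|=O_P(1)\qquad\text{and}\qquad \big\|A_N|_{V(X)}-D_VM(X)\big\|=o_P(1).$$

## 3 Related Work

**Back-propagating through a model:** The bias bounds of Clavera et al. (2020) and Li et al. (2022) require smooth dynamics and an accurate full Jacobian. Zhang et al. (2023) measure the error along trajectories, but still in all directions. Heess et al. (2015) and Amigo et al. (2025) use learned Jacobians along real or simulator trajectories. We assume neither that the Jacobian is accurate nor that it exists.

**Learning derivatives from neighbours:** Stone (1977) proved that nearest neighbours estimate function *values* consistently under every input distribution. The guarantees we know for *derivatives* all restrict the design. Ausset et al. (2021) assume a density bounded below, and the bound of Nader et al. (2022) depends on the conditioning of the neighbour directions. Mukherjee et al. (2010) and Aswani et al. (2011) assume a smooth manifold. These works also assume a smooth target, and they obtain rates. We obtain consistency for all designs and all Lipschitz targets.

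**Borrowed tools:** Up to centring, our estimator is the derivative of an Epanechnikov kernel smoother with its bandwidth held fixed. Such formulas are classical (Fukunaga and Hostetler, 1975; Mack and Müller, 1989), and the new point is their distribution-free consistency. The chain rule in Theorem 1 is in the spirit of Ambrosio and Dal Maso (1990). Lemma 3 enlarges balls until they are doubling, a standard device in harmonic analysis (Tolsa, 2001).

## 4 Policy Gradients without a Jacobian

All proofs are in Appendix A.

### 4.1 The Directions that Back-propagation Uses

**Assumption 1.** *The model $M$ is $L$-Lipschitz. The policy is $C^1$ in $(\phi,s)$ with bounded derivative. At the parameter $\phi$ under consideration, the law of each $x_t$ is absolutely continuous with respect to $\mu$.*

**Remark:** The last condition holds for all $\phi$ at once if $\mu$ gives positive weight to each time step of any one Gaussian policy. Indeed, given $s_0$ and the $\eta_t$, every such policy gives the action sequence a positive density.

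**Theorem 1.** *Under Assumption 1, the trajectory is almost surely differentiable at $\phi$, and every column of $\partial_\phi x_t$ lies in $V(x_t)$. If $A_t$ agrees with $D_VM(x_t)$ on $V(x_t)$ for all $t$, then recursion (1) returns $\nabla_\phi G$. This gradient is bounded by a deterministic constant, and $\nabla J=\mathbb E\nabla_\phi G$.*

### 4.2 Learning These Directions from Neighbours

Start from $A=0$ and take one gradient step on (2), with step size $1/\theta$, where $\theta=\frac1n\sum_{i\le n}(R^2-\|X_{(i)}-z\|^2)$. The result is

$$\hat A(z)=\frac{2\sum_{i\le n}(Y_{(i)}-y^\circ)(X_{(i)}-z)^\top}{\sum_{i\le n}\big(R^2-\|X_{(i)}-z\|^2\big)} . \tag{3}$$

We set $\hat A=0$ if $\theta=0$. The formula inverts no matrix and needs no knowledge of $V$ or its dimension.

**Theorem 2.** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$, and let $M$ be any Lipschitz map. Suppose $n\to\infty$ and $n/N\to0$. If the data are noisy, suppose also $n/N^{2/3}\to\infty$.*

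*Let $X$ have a fixed law that is absolutely continuous with respect to $\mu$. Let $(X,Z_N)$ be independent of the buffer, with $\|Z_N-X\|=o_P(n/N)$. Then $\hat A(Z_N)$ is consistent at $X$.*

**Remark:** The theorem cannot be strengthened in any of three ways.

- No larger field of directions is possible, by (F2).
- The exponent $2/3$ is necessary for (3). Take $\mu$ uniform on $[0,1]$, $M=0$ and standard Gaussian noise. Then $\hat A(X)$ is conditionally Gaussian with variance $(12+o_P(1))N^2/n^3$.
- No estimator has a uniform rate. On $[0,1]$, let $M$ consist of tents of width $N^{-2}$ and slope $\pm1$, with independent random signs. With probability tending to one, the tent containing $X$ contains no sample, so its sign is unknown.

**Remark:** The proof shows that $V(X)$ is an approximate eigenspace of the neighbours' second moment matrix, with the observable eigenvalue $\theta/2$. This is why one step suffices. The main difficulty is to keep $\theta/R^2$ away from zero, since a singular measure can put almost all the mass of a ball next to its boundary.

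### 4.3 Consistency of the Two-Model Method

Let $\tilde x_t$ be a predicted trajectory coupled to the real one. Run (1) along the predicted states with $A_t=\hat A(\tilde x_t)$, using the centroid anchor. Clip the result to a fixed ball about the origin whose radius is at least the bound in Theorem 1, and call it $\hat g_N$.

**Theorem 3.** *Let Assumption 1 hold and let $n$ be as in Theorem 2. Suppose the two trajectories are jointly independent of the buffer, and $\max_t\|\tilde x_t-x_t\|=o_P(n/N)$. Then*

$$\mathbb E\|\hat g_N-\nabla_\phi G\|^2\to0 .$$

*In the noiseless case with $n=\lceil N/\log N\rceil$, the hypothesis holds for every $L$-Lipschitz prediction model that interpolates a second, independent buffer of size $N$.*

**Remark:** In particular, the policy gradient bias tends to zero, and the variance tends to that of the true pathwise gradient. Taking $\tilde x_t=x_t$ covers back-propagation along real trajectories.

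## 5 What the Loss Itself Guarantees

DDPPO trains on the loss for many steps and uses few neighbours. We therefore consider two further questions. (1) Can the single step be replaced by minimization? (2) What can a bounded number of neighbours establish?

### 5.1 Minimizing the Loss Can Fail

**Theorem 4.** *Fix any sequences $n\to\infty$ with $n/N\to0$, and $\lambda_N\ge0$. There are a compactly supported $\mu$ on $\mathbb R^3$ and a Lipschitz $M:\mathbb R^3\to\mathbb R$ with the following property. For noiseless data and the query $z=X\sim\mu$, minimizers of*

$$\mathcal L(A)+\lambda_NR^2\|A\|^2$$

*do not converge in probability to $D_VM(X)$ on $V(X)$.*

**Remark:** Least squares can explain a nonlinearity by placing a large coefficient on a direction in which the data barely vary. A slight tilt of $V$ toward that direction then produces an error of constant size.

### 5.2 One Neighbour Certifies a Gradient Model

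**Theorem 5.** *Let $\mu$ be arbitrary, $M$ Lipschitz and the data noiseless. Let $n\ge1$ satisfy $n/N\to0$, and use the query $X\sim\mu$ with anchor $(X,M(X))$. Suppose $\|A_N\|=O_P(1)$ and $(X,A_N)$ is independent of the buffer. If $\mathcal L(A_N)/R^2\to0$ in probability, with $0/0=0$, then $A_N$ is consistent at $X$.*

**Remark:** Here $A_N$ can be the Jacobian at $X$ of any network trained on other data. If $M$ is differentiable $\mu$-almost everywhere, its own Jacobian satisfies the hypothesis. The case $n=1$ is included, which accords with the observation of Li et al. that a single neighbour already helps.

## 6 Conclusions and Future Work

A replay buffer need not determine the Jacobian, but its nearest neighbours determine every derivative that back-propagation uses. One gradient step extracts these derivatives, whereas minimization need not.

Our results are asymptotic. They assume independent buffer samples, additive noise, a finite horizon and a fixed policy parameter. Natural next steps are dependent buffers, non-additive noise, and rates under quantitative conditions on $V$.

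## A Proofs of the Theorems

We first state three lemmas, which are proved in A.6. Let $\Omega=\{x:V(x)\ne\{0\}\}$. For $0<p<1$, define

$$\rho_x(p)=\inf\{h:\mu(\bar B(x,h))\ge p\}.$$

This radius is 1-Lipschitz in $x$, and $\mu(B(x,\rho_x(p)))\le p\le\mu(\bar B(x,\rho_x(p)))$.

**Lemma 1** (Local integration by parts). *Let $M$ be Lipschitz. For $\mu$-almost every $x$ there is a function $\varepsilon_x(h)$, tending to $0$ as $h\to0$, with the following property. For every unit $v\in V(x)$ and every $\psi\in C_c^1(B(x,h))$,*

$$\Big|\int\partial_v\psi\,d\mu\Big|\le\varepsilon_x(h)\operatorname{Lip}(\psi)\,\mu(B(x,h)),$$

$$\Big\|\int(M-M(x))\,\partial_v\psi\,d\mu+D_VM(x)v\int\psi\,d\mu\Big\|\le h\,\varepsilon_x(h)\operatorname{Lip}(\psi)\,\mu(B(x,h)).$$

**Lemma 2** (Growth). *For $\mu$-almost every $x\in\Omega$ there are $h_0,C>0$ such that, for $0<h\le h_0$,*

$$\mu(B(x,h/8))\le\tfrac12\mu(B(x,h)),\qquad h^d/C\le\mu(B(x,h))\le Ch .$$

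**Lemma 3** (Doubling at every prescribed mass). *For every $\delta>0$ there is $K$ with the following property. For each sufficiently small $p$, all $x\in\Omega$ outside a set of $\mu$-measure at most $\delta$ satisfy*

$$\mu\big(B(x,\rho_x(p)/4)\big)\ge p/K,\qquad \mu\big(B(x,2\rho_x(p))\big)\le Kp .$$

### A.1 Proof of Theorem 1

The idea is that a change of policy parameter acts only through the actions, and the action noise already moves the data along the same curves.

Put $\zeta=(s_0,\eta_0,\dots,\eta_{H-1})$ and $\mathbf a=(a_0,\dots,a_{H-1})$. Then $x_t=\Phi_t(\zeta,\mathbf a)$, where the open-loop map $\Phi_t$ does not depend on $\phi$ and is uniformly Lipschitz in $\mathbf a$. Given $\zeta$, the vector $\mathbf a$ has a positive density. By Rademacher's theorem, every $\Phi_t$ is almost surely differentiable in $\mathbf a$ at the realized actions.

Now let one coordinate of $\mathbf a$ be uniform on $[-k,k]$, and draw the others independently from a Gaussian. Under $\Phi_t$, the chosen coordinate traces a random Lipschitz curve. Since the true action density is positive, the law of the resulting point is absolutely continuous with respect to that of $x_t$, and hence to $\mu$. By (F1), the corresponding partial derivative of $\Phi_t$ lies in $V(\Phi_t)$. Taking all coordinates and all $k\in\mathbb N$ gives

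$$\operatorname{range}D_{\mathbf a}\Phi_t\subset V(x_t)\quad\text{almost surely.} \tag{4}$$

In particular $x_t\in\Omega$ almost surely, because $\partial x_t/\partial a_t\ne0$.

Fix $\zeta$ and the $\xi_t$. The state $s_t$ depends only on earlier actions, so induction with the ordinary chain rule shows that $\mathbf a$ is differentiable at $\phi$. Thus $\partial_\phi x_t=D_{\mathbf a}\Phi_t\,\partial_\phi\mathbf a$, and its columns lie in $V(x_t)$ by (4). Since $M$ is Lipschitz, (F2) gives, as $e\to0$,

$$M(x_t(\phi+e))=M(x_t+\partial_\phi x_t\,e)+o(\|e\|)=M(x_t)+D_VM(x_t)\,\partial_\phi x_t\,e+o(\|e\|).$$

Hence the true derivatives satisfy (1) with the given $A_t$. Finally, $G$ is Lipschitz in $\phi$ with a deterministic constant, so dominated convergence gives $\nabla J=\mathbb E\nabla_\phi G$. ∎

### A.2 Proof of Theorem 2

Write $Z=Z_N$. All claims are made on the event $X\in\Omega$. Steps 1–3 use only $n\ge1$ and $n/N\to0$.

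**Step 1: the law of the neighbours.** Let $d_i=\|X_i-Z\|$, and let $W_i$ be independent uniform tie-breakers. Given $(X,Z)$, the variables

$$U_i=\mu(B(Z,d_i))+W_i\,\mu\{y:\|y-Z\|=d_i\}$$

are independent and uniform, and they order the neighbours. Thus $p=U_{(n+1)}$ is $\mathrm{Beta}(n+1,N-n)$ and independent of $(X,Z)$. We have $p\to0$ in probability, $\mathbb E[1/p]=N/n$, and $R=\rho_Z(p)$.

Given $(X,Z,p)$, the $n$ neighbours, listed in random order, are independent with law

$$d\nu(y)=p^{-1}\chi(\|y-Z\|)\,d\mu(y).$$

Here $\chi=1$ on $[0,R)$, $\chi(R)\in[0,1]$, and $\chi=0$ beyond $R$.

**Step 2: non-degeneracy.** Put $\rho=\rho_X(p)$. Lemma 2 gives $\rho=o_P(1)$ and $1/\rho=O_P(N/n)$. Therefore $|R-\rho|\le\|Z-X\|=o_P(\rho)$.

Fix $\delta>0$. By Lemma 3, the independence of $p$ and $X$, and absolute continuity, there is $K$ such that the event

$$\mathcal E=\big\{\|Z-X\|\le\rho/8,\ \ \mu(B(X,\rho/4))\ge p/K,\ \ \mu(B(X,2\rho))\le Kp\big\}$$

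satisfies $\mathbb P(\{X\in\Omega\}\setminus\mathcal E)\le\delta$ for large $N$. On $\mathcal E$,

$$B(X,\rho/4)\subset B(Z,R/2),\qquad \bar B(Z,R)\subset B(X,2\rho),\qquad 2\rho\le3R .$$

With $u=(y-Z)/R$, define

$$\kappa=\int\frac{1-\|u\|^2}{2}\,d\nu,\qquad b=\int u\,d\nu,\qquad \Gamma=\int\frac{M(y)-M(X)}{R}\,u^\top d\nu .$$

The first inclusion gives $\kappa\ge3/(8K)$ on $\mathcal E$.

**Step 3: integration by parts.** Choose continuous functions $\chi_k$ with values in $[0,1]$ that vanish beyond $R+1/k$ and converge pointwise to $\chi$. Set

$$\psi_k(y)=\int_{\|y-Z\|}^\infty t\,\chi_k(t)\,dt .$$

Then $\psi_k\to\frac12(R^2-\|y-Z\|^2)_+$ and $\nabla\psi_k\to-\chi(\|y-Z\|)(y-Z)$, both boundedly, and $\operatorname{Lip}(\psi_k)\le R+1/k$. Apply Lemma 1 at $X$ with $h=2\rho$, and let $k\to\infty$. Divide the two inequalities by $pR$ and $pR^2$ respectively. On $\mathcal E$, every unit $v\in V(X)$ then satisfies

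$$|b^\top v|\le K\varepsilon_X(2\rho),\qquad \|\Gamma v-\kappa D_VM(X)v\|\le3K\varepsilon_X(2\rho). \tag{5}$$

Both right-hand sides tend to zero in probability.

**Step 4: sampling error.** Let $\hat\kappa,\hat b,\hat\Gamma$ be the corresponding averages over the neighbours. Their summands are conditionally independent and bounded on $\mathcal E$. By Chebyshev's inequality, they differ from $\kappa,b,\Gamma$ by $O_P(n^{-1/2})$. Equation (3) reads

$$\hat A(Z)=\hat\kappa^{-1}\big(\hat\Gamma-\hat m\,\hat b^\top+\Xi\big).$$

For the centroid anchor, $\hat m$ is the average of $(M(X_{(i)})-M(X))/R$, and

$$\Xi=\frac1{nR}\sum_{i\le n}\big(Y_{(i)}-M(X_{(i)})\big)(u_i-\hat b)^\top .$$

For the other anchor, $\hat m=(M(Z)-M(X))/R$, and $\hat b$ is omitted from $\Xi$. In both cases $\|\hat m\|\le3L$ on $\mathcal E$.

Given all inputs, the second moment of $\Xi$ is at most $\mathbb E\|\eta_0\|^2/(nR^2)$. This is zero in the noiseless case and $O_P(N^2/n^3)=o_P(1)$ otherwise.

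Combining these estimates with (5) and $\kappa\ge3/(8K)$ shows that, on $\mathcal E$, the matrix $\hat A(Z)$ is bounded in probability and converges to $D_VM(X)$ on $V(X)$. Since $\delta$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 3

We have $x_t\in\Omega$ almost surely, and Theorem 2 makes $A_t$ consistent at $x_t$. Let $\dot x_t=(\dot s_t,\dot a_t)$ be the output of recursion (1) along the predicted states. Then

$$A_t\dot x_t-D_VM(x_t)\,\partial_\phi x_t=A_t(\dot x_t-\partial_\phi x_t)+\big(A_t|_{V(x_t)}-D_VM(x_t)\big)\partial_\phi x_t .$$

By Theorem 1, the last term is well defined and $o_P(1)$. Also $\|A_t\|=O_P(1)$, and the derivatives of $\pi$ are continuous. Induction on $t$ therefore gives $\dot x_t\to\partial_\phi x_t$ and $\dot r_t\to\partial_\phi r_t$ in probability. Clipping is continuous and fixes $\nabla_\phi G$, so bounded convergence gives convergence in mean square.

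For the last claim, use the same $s_0$ and $\xi_t$ in both trajectories. By the lower mass bound in Lemma 2, the distance $\ell_t$ from $x_t$ to the second buffer is $O_P(N^{-1/d})$. An $L$-Lipschitz interpolant satisfies

$$\|\tilde s_{t+1}-s_{t+1}\|\le L\|\tilde x_t-x_t\|+2L\ell_t .$$

Since $\pi$ is Lipschitz, $\max_t\|\tilde x_t-x_t\|=O_P(N^{-1/d})=o_P(1/\log N)$. ∎

### A.4 Proof of Theorem 4

Suppose first that $\limsup\lambda_N>0$. Take $\mu$ uniform on a cube and $M(x)=e_1^\top x$. The minimizer is $e_1^\top\hat S(\hat S+\lambda_NI)^{-1}$, where $0\preceq\hat S\preceq I$ is the second moment matrix about the anchor divided by $R^2$. Its error is at least $\lambda_N/(1+\lambda_N)$. We may therefore assume $\lambda_N\to0$.

**The example.** We will choose scales with $h_1\le1/100$ and $h_{k+1}\le h_k^2$. Let $a$ be uniform on $[0,1]$, let the digits $D_k$ be independent and uniform on $\{0,1,2\}$, and put $I_k=\mathbf 1\{D_k=1\}$. With $w_k(a)=\operatorname{dist}(a,h_k^2\mathbb Z)$, let $\mu$ be the law of

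$$X=\Big(a,\ \sum_kh_kD_k,\ \sum_k10^{-k}\big(h_kI_k+w_k(a)\big)\Big),\qquad\text{and set}\quad M(X)=\sum_kh_kI_k .$$

Considering the first digit at which two points differ shows that $M$ is a 2-Lipschitz function of the second coordinate. Extend it to $\mathbb R^3$ as a Lipschitz function of that coordinate alone. Varying $a$ and applying (F1) gives, almost surely,

$$v=\Big(1,\ 0,\ \sum_k10^{-k}w_k'(a)\Big)\in V(X),\qquad D_VM(X)v=0,\qquad\|v\|\le2 .$$

**Choosing the scales.** Suppose $h_1,\dots,h_{k-1}$ are fixed. Set $h_k=3^{k-1}n/(20N)$ and let $N\to\infty$. The statements below hold with probability tending to one, uniformly over all admissible later scales.

The point $a$ is farther than $100h_k$ from the endpoints and from the kinks of $w_1,\dots,w_{k-1}$. Put $c=\sum_{i<k}10^{-i}w_i'(a)$, so $|c|\le1/9$. For $q\le100$, let $E_q$ be the set of points $X'$ that share their first $k-1$ digits with $X$ and satisfy $|\Delta|\le q$, where $\Delta=(a'-a)/h_k$. Then $\mu(E_q)=qn/(10N)$, and on $E_q$,

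$$\frac{X'-X}{h_k}=\big(\Delta,\ D_k'-D_k,\ c\Delta+10^{-k}(I_k'-I_k)\big)+O(h_k),\qquad \frac{M(X')-M(X)}{h_k}=I_k'-I_k+O(h_k). \tag{6}$$

Within the support of $\mu$ we have $B(X,qh_k)\subset E_q\subset B(X,(2q+3)h_k)$. Counting samples in $E_9$ and $E_{11}$ gives $9h_k\le R\le25h_k$. Hence (6) applies to every neighbour, and all $(1+o(1))n/5$ samples in $E_2$ are neighbours.

On $E_2$, the pair $(\Delta,D_k')$ is uniform on $[-2,2]\times\{0,1,2\}$. The possible values $(0,0),(1,1),(2,0)$ of $(D_k',I_k')$ are not collinear, so $(\Delta,D_k',I_k')$ has a nonsingular covariance. By (6) and the law of large numbers, the neighbours' second moment matrix about either anchor is at least $\beta_kh_k^2I$, where $\beta_k>0$ does not depend on $N$.

By (6), the row vector $A^*=10^k(-c,0,1)$ has loss $O(h_k^4)$. Its penalty is $o(h_k^2)$, because $k$ is fixed and $\lambda_N\to0$. Every minimizer $A$ therefore has loss $o(h_k^2)$, and the second moment bound forces $\|A-A^*\|=o(1)$. However,

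$$|A^*v|=\Big|\sum_{i\ge k}10^{k-i}w_i'(a)\Big|\ge\frac89 .$$

Choose $N=N_k>N_{k-1}$ so large that $h_k$ is admissible and $\mathbb P(|Av|\ge1/2)\ge1-1/k$, whatever the later scales are. This fixes $h_k$. The resulting pair $(\mu,M)$ fails along the sequence $N_k$. ∎

### A.5 Proof of Theorem 5

Use Steps 1–3 of A.2 with $Z=X$, conditioning also on $A_N$. Enlarge $K$ so that $\mathbb P(\|A_N\|>K)\le\delta$, and work on the event $\{X\in\Omega\}\cap\mathcal E\cap\{\|A_N\|\le K\}$. There $\mathcal L(A_N)/R^2\le(K+L)^2$, so bounded convergence shows that its conditional mean satisfies

$$\int\Big\|A_Nu-\frac{M(y)-M(X)}R\Big\|^2d\nu=o_P(1).$$

Put $S=\int uu^\top d\nu$. Since $\|u\|\le1$, the Cauchy–Schwarz inequality gives $\|A_NS-\Gamma\|=o_P(1)$.

Applying (5) to the identity map gives $Sv=\kappa v+o_P(1)$, uniformly over unit $v\in V(X)$. Applying it to $M$ then gives

$$\kappa\big(A_Nv-D_VM(X)v\big)=o_P(1).$$

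The theorem follows because $\kappa\ge3/(8K)$ and $\delta$ is arbitrary. ∎

### A.6 Proofs of the Lemmas

*Proof of Lemma 1.* Let $\tau_i(x)$ be the orthogonal projection of $e_i$ onto $V(x)$, and let $T_i$ be given by (F3). The Besicovitch differentiation theorem holds for every Radon measure on $\mathbb R^d$. For $\mu$-almost every $x$, it gives

$$|T_i-\tau_i(x)\mu|(B(x,h))+\big|\operatorname{div}(MT_i)-D_VM(x)\tau_i(x)\,\mu\big|(B(x,h))=o\big(\mu(B(x,h))\big).$$

Since $\operatorname{div}T_i=0$,

$$\int\nabla\psi\cdot dT_i=0,\qquad \int(M-M(x))\,\nabla\psi\cdot dT_i=-\int\psi\,d\operatorname{div}(MT_i).$$

Replace $T_i$ and $\operatorname{div}(MT_i)$ by their approximations, using $|\psi|\le h\operatorname{Lip}(\psi)$ and $\|M-M(x)\|\le Lh$ on the ball. This proves both inequalities with $\tau_i(x)$ in place of $v$. A unit $v\in V(x)$ equals $\sum_iv_i\tau_i(x)$, so linearity finishes the proof. ∎

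*Proof of Lemma 2.* Fix a unit $v\in V(x)$ and set $\psi(y)=\beta(\langle y-x,v\rangle)\varphi(y)$, with $C^1$ factors chosen as follows.

- $0\le\beta'\le1$, $\beta'=1$ on $[-h/8,h/8]$, and $|\beta|\le h/6$.
- $0\le\varphi\le1$, $\varphi=1$ on $B(x,h/8)$, $\varphi$ has compact support in $B(x,h)$, and $\|\nabla\varphi\|\le2/h$.

Then $\operatorname{Lip}(\psi)\le2$ and $\partial_v\psi\ge\mathbf 1_{B(x,h/8)}-\frac13\mathbf 1_{B(x,h)}$. Lemma 1 gives

$$\mu(B(x,h/8))\le\big(\tfrac13+2\varepsilon_x(h)\big)\mu(B(x,h)),$$

which proves the first claim.

The lower mass bound holds because the derivative of Lebesgue measure with respect to $\mu$ is finite $\mu$-almost everywhere. For the upper bound, the set where $\limsup_{h\to0}\mu(B(x,h))/h=\infty$ is $\mathcal H^1$-null (Mattila, 1995, Theorem 6.9). By (F3), it is null for every $|T_i|$. It is therefore null for $\mu|_\Omega$, which is absolutely continuous with respect to $\sum_i|T_i|$. ∎

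*Proof of Lemma 3.* Choose $F\subset\Omega$ with $\mu(\Omega\setminus F)\le\delta/2$ on which Lemma 2 holds with common constants $h_0,C$. Write $\rho_x=\rho_x(p)$. For small $p$, we have $0<\rho_x\le(Cp)^{1/d}$ on $F$.

**Enlarging to a doubling ball.** For $x\in F$, let $k\ge0$ be the least integer such that $\ell_x=2\cdot3^k\rho_x$ satisfies

$$\mu(B(x,3\ell_x))\le3^{d+1}\mu(B(x,\ell_x)).$$

It exists because $\mu$ is finite. Define the integer $j$ by $3^jp\le\mu(B(x,\ell_x))<3^{j+1}p$. Minimality of $k$ gives $1\ge\mu(B(x,\ell_x))\ge3^{(d+1)k}p$. Hence $j\ge(d+1)k$, and for small $p$,

$$\ell_x\le2C^{1/d}p^{\frac1d-\frac1{d+1}}\le h_0 .$$

Let $F_{k,j}$ be the set of points of $F$ with indices $k,j$.

**Intersecting balls have comparable radii.** Suppose $x,y\in F_{k,j}$, $\ell_y\le\ell_x$, and $B(x,\ell_x)$ meets $B(y,\ell_y)$. Then $B(y,\ell_x)\subset B(x,3\ell_x)$. Iterating the first inequality of Lemma 2 at $y$ gives

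$$2^{\lfloor\log_8(\ell_x/\ell_y)\rfloor}\,3^jp\le\mu(B(y,\ell_x))\le3^{d+2}\,3^jp .$$

Thus $\ell_x\le C_d\ell_y$.

**Counting.** Let $E\subset F_{k,j}$ be arbitrary. The Vitali covering lemma gives points $x_i\in E$ such that the balls $B(x_i,\rho_{x_i}/20)$ are disjoint and the balls $B(x_i,\rho_{x_i}/4)$ cover $E$.

The enlarged balls $B(x_i,\ell_{x_i})$ that contain a given point have comparable radii. Comparing Lebesgue volumes of the disjoint small balls shows that there are at most $C_d3^{dk}$ of them. Each enlarged ball has mass at least $3^jp$, so the total number of points $x_i$ is at most $C_d3^{dk-j}/p$.

Now sum over $k\le j/(d+1)$. Every subset of $\bigcup_kF_{k,j}$ is covered by at most

$$C_d\,3^{-j/(d+1)}/p \tag{7}$$

balls $B(x,\rho_x/4)$ with centres in that subset.

**Conclusion.** First apply (7) to the points of $F$ where $\mu(B(x,\rho_x/4))<p/K$. Summing over $j\ge0$ bounds their mass by $C_d/K$.

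Next apply (7) to the points of $F$ where $\mu(B(x,2\rho_x))>Kp$. These have $3^{j+1}>K$, and each covering ball has mass at most $p$. Their total mass is therefore at most $C_dK^{-1/(d+1)}$.

For large $K$, the two bounds sum to at most $\delta/2$. ∎
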